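# Boundedness of Multiplicative Updates for Nonnegative Tensor Networks: An Acyclicity Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative updates for nonnegative factorizations are commonly modified by imposing a lower bound $\epsilon>0$ on all variables, which makes the iterates bounded. In this paper, we ask for which tensor networks boundedness survives the removal of this bound. We consider positive data and eight standard update rules. If the network is acyclic in the hypergraph sense and the error is coercive, a best nonnegative approximation exists and the unmodified iterates are bounded after rescaling. Our main result is the converse. For every other network, with bond dimensions at least two and each physical dimension at least the product of the adjacent bond dimensions, a nonempty open set of positive tensors has no best nonnegative approximation. For these data and every positive start with nearly optimal error, the unmodified iterates tend to infinity under any rescaling, and their excess error after $l$ iterations is not $o(1/l)$. The modified iterates reach at least a power of $1/\epsilon$. We also show that in matrix factorization with inner dimension $r\ge2$ and more than $r$ rows and columns, one missing entry destroys existence and boundedness on an open set of data.**

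## I. Introduction

Nonnegative matrix factorization (NMF) approximates a nonnegative matrix by a product of two nonnegative matrices. Its best-known algorithms are the multiplicative updates of Lee and Seung [1], which Yang and Oja [2] extended to many error functions. The same updates apply to incomplete data and to tensor networks, such as the CP, Tucker, tensor train and tensor ring models, because these models are linear in each factor.

A convergence proof for these updates has to exclude the possibility that some variables tend to infinity while others tend to zero. Gillis and Glineur [3] therefore imposed a lower bound $\epsilon>0$ on all variables. Katayama, Takahashi and Takeuchi [4] showed that eight update rules are bounded under this modification, and global convergence followed in [5]. Recent analyses of tensor models [6], [7] also describe limit points, and so depend on boundedness. The bounds in [4], however, blow up as $\epsilon\to0$. For NMF with complete data, this blow-up can be removed by rescaling the factors, as in [8]. Likewise, nonnegativity guarantees that a best CP approximation exists [9], although the unconstrained problem can lack a solution on a set of positive volume [10].

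The objective of this study is to determine when such a rescaling is possible. We treat the eight rules of [4] and positive data. We assume that bond dimensions are at least two, that each physical dimension is at least the product of the adjacent bond dimensions, and that the error is coercive. We then prove that the following are equivalent:

- the network is acyclic;
- a best approximation exists for almost all data;
- the unmodified iterates are bounded after rescaling for almost all data and starts.

In particular, nonnegative tensor rings and grids of such dimensions are ill-posed on open sets of positive data. We also find the exact order at which near-optimal factors must grow. The same method applies to NMF with one missing entry, where the imputed value tends to infinity.

The acyclic direction is the classical junction tree normalization [11], and the contribution of this paper is the converse. Several related failures of closedness are known. Complex tensor network models on graphs with cycles need not be closed [12]. Klingler, Netzer and De les Coves [13] proved closedness for nonnegative decompositions on trees and found failures for several positive and symmetry-constrained decompositions. Limits of Markov random fields need not factorize [14], [15], and weighted low-rank approximation need not attain its infimum [16]. Our Lemma 3 uses the frustration mechanism that underlies [14], [15] and Vorob'ev's theorem [17].

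Failure of closedness alone produces only exceptional data. Over the complex numbers, for example, best approximations still exist almost everywhere [18]. To our knowledge, failure on an open set of strictly positive data, for all cyclic networks and all bond dimensions, is new, as are its consequences for the updates.

## II. Multiplicative Updates for Tensor Networks

A *network* consists of $N\ge2$ cores and a finite set $V$ of bonds. Bond $v$ takes values in a finite set $S_v$ with $|S_v|\ge2$. Core $e$ carries a set $V_e\subseteq V$ of bonds, and every bond belongs to at least two cores. Put
$$S=\prod_{v\in V}S_v,\qquad S_e=\prod_{v\in V_e}S_v,\qquad r_e=|S_e|,$$
and let $s_e\in S_e$ be the restriction of $s\in S$. Core $e$ is a nonnegative $n_e\times r_e$ matrix $W_e$ with columns indexed by $S_e$. We call $n_e$ its physical dimension. The cores $W=(W_1,\dots,W_N)$ define the tensor
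$$Y(W)_i=\sum_{s\in S}\prod_{e=1}^N W_e(i_e,s_e),\qquad i=(i_1,\dots,i_N). \tag{1}$$
NMF is the case of two cores and one bond.

Let $\Omega$ be the set of observed indices. We assume that it meets every slice $\{i:i_e=j\}$, and we regard tensors as vectors indexed by $\Omega$. In Sections III and V, all entries are observed. Let $\mathcal M=\{Y(W):W\ge0\}$. We write $|W|$ for the largest entry of the cores, and $\|\cdot\|$ for the $\ell_1$ norm.

The network is *acyclic* if the cores can be numbered so that, for each $e\ge2$, the set
$$T_e=V_e\cap(V_1\cup\dots\cup V_{e-1})$$
is contained in $V_{e'}$ for some $e'<e$. Otherwise it is *cyclic*. The CP, Tucker and tensor train models are acyclic. Rings of at least three cores and two-dimensional grids are cyclic.

Let $g(z)=(z^\alpha-1)/\alpha$, with $g(z)=\ln z$ if $\alpha=0$. For positive data $X$, the eight errors of [4] can be written, up to constant factors, as
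$$D(X,Y)=\sum_{i\in\Omega}d(X_i,Y_i),\qquad d(x,y)=-\int_x^y\kappa(t)\,g(x/t)\,dt, \tag{2}$$
with $\kappa$ and $\alpha$ as in Table I. The value $d(x,0)$ may be infinite. We put
$$D^*=\inf_{W\ge0}D(X,Y(W)),\qquad E(W)=D(X,Y(W))-D^*.$$

TABLE I. THE EIGHT RULES. IN ALL CASES $0<\eta\le1$.

| Objective | $\kappa(y)$ | $\alpha$ | $\eta$ |
|---|---|---|---|
| Euclidean distance | $y$ | $1$ | $1$ |
| I-divergence | $1$ | $1$ | $1$ |
| Dual I-divergence | $1$ | $0$ | $1$ |
| Itakura-Saito divergence | $1/y$ | $1$ | $1/2$ |
| $\alpha$-divergence | $1$ | $\alpha$ | $1$ |
| $\beta$-divergence | $y^\beta$ | $1$ | $1/\max(1,\beta,1-\beta)$ |
| Log-Quad cost | $1+2y$ | $1$ | $1/2$ |
| Bregman family ($a\ge1$, $0<b<1$) | $a(a-1)y^{a-1}+b(1-b)y^{b-1}$ | $1$ | $1/(a-b+1)$ |

For an entry $\nu=(e,j,\sigma)$, write $W_\nu=W_e(j,\sigma)$ and $Y^\nu=W_\nu\,\partial Y/\partial W_\nu$. Thus $Y^\nu$ is the sum of the terms of (1) that contain this entry, and the tensors $Y^\nu$ of any one core add up to $Y$. For positive $W$, define $m_\nu$ and $\mu_\nu$ by
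$$m_\nu=\sum_{i\in\Omega}Y^\nu_i\kappa(Y_i),\qquad g(\mu_\nu)=\frac1{m_\nu}\sum_{i\in\Omega}Y^\nu_i\kappa(Y_i)\,g(X_i/Y_i).$$
So $\mu_\nu$ is a weighted power mean of the ratios $X_i/Y_i$. The update of a core replaces all its entries by
$$W_\nu^{\rm new}=\max(\epsilon,\;W_\nu\mu_\nu^{\eta}). \tag{3}$$
One iteration updates all cores in a fixed order. The update is *modified* if $\epsilon>0$ and *unmodified* if $\epsilon=0$. Initial cores are positive, with entries at least $\epsilon$.

For complete data, (3) is exactly the NMF rule of [2], [4] applied to the mode-$e$ unfolding of $X$. The left factor is $W_e$, and the right factor is the contraction of the other cores. The argument of [4] carries over to every network.

*Lemma 1:* If $\epsilon>0$, then $|W^{(l)}|\le\max(|W^{(0)}|,\ \epsilon^{1-N}\max_iX_i)$ for all $l$.

*Proof:* If $Y_i^\nu>0$, then $Y_i\ge W_\nu\epsilon^{N-1}$. A power mean is at most its largest argument. Hence
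$$W_\nu\mu_\nu^\eta\le W_\nu^{1-\eta}\big(\epsilon^{1-N}\max_iX_i\big)^\eta,$$
and the claim follows by induction. ■

## III. Boundedness on Acyclic Networks

A *rescaling* multiplies each $W_e(j,\sigma)$ by a number $h_e(\sigma)>0$, where $\prod_eh_e(s_e)=1$ for all $s\in S$. It changes no term of (1), and so it commutes with the unmodified update.

*Theorem 1:* Let the network be acyclic, with arbitrary dimensions, and let $X$ be positive. Consider any rule in Table I, with $\beta\ge-1$ for the $\beta$-divergence. Then $D^*$ is attained. Moreover, the iterates of the unmodified update can be rescaled to form a bounded sequence.

*Proof:* Let $W$ be positive, and number the cores as in the definition of acyclicity. For $e=N,\dots,2$ in turn, sum $W_e$ over its physical index and the bonds outside $T_e$. This gives a positive function $h$ of the bonds in $T_e$. Divide $W_e$ by $h$, and multiply by $h$ an earlier core that carries $T_e$.

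The result is a rescaling in which $W_2,\dots,W_N$ have entries at most one. Summing (1) over the cores in the order $N,\dots,2$ shows that the entries of $W_1$ add up to $\|Y(W)\|$. Therefore
$$|W|\le\max(1,\|Y(W)\|) \tag{4}$$
after rescaling.

Under our assumption $\int_1^\infty\kappa=\infty$, so $d(x,y)\to\infty$ as $y\to\infty$. Thus $Y$ is bounded on sublevel sets of $D$. Applying (4) to a positive minimizing sequence and passing to a limit gives a minimizer. For positive data and factors, none of the eight unmodified NMF updates increases its error [2]. Hence (4) also bounds the rescaled iterates. ■

## IV. A Sufficient Condition for Unboundedness

We now isolate a geometric condition that forces unboundedness. Informally, the model must have a smooth edge that does not belong to it.

A positive tensor $Y^*\in\overline{\mathcal M}$ is an *escape point* if there are an open neighborhood $\mathcal U$ of $Y^*$, a smooth function $p$ on $\mathcal U$ with $p(Y^*)=0$, and a constant $C_0$ with the following property. Whenever $W\ge0$ and $Y=Y(W)\in\mathcal U$, we have $p(Y)>0$, and there are tensors $U_1,U_2$ such that

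- (E1) $Y-U_1\in\overline{\mathcal M}$;
- (E2) $U_2=\sum_\nu\theta_\nu Y^\nu$ for some numbers $|\theta_\nu|\le C_0$;
- (E3) $\|U_k\|\le C_0p(Y)$ and $\langle\nabla p(Y^*),U_k\rangle\ge p(Y)/C_0$ for $k=1,2$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\epsilon$, $W$ or $l$. We write $E_l=E(W^{(l)})$.

*Lemma 2:* Suppose that there is an escape point. For each rule in Table I, there are a nonempty open set $\mathcal X$ of positive data, a compact set $\mathcal K\subset\mathcal U$ of positive tensors, and $\delta_0>0$ such that the following hold for all $X\in\mathcal X$.

1) If $E(W)<\delta_0$, then $Y(W)\in\mathcal K$ and $E(W)\ge c\,p(Y(W))>0$. In particular, $D^*$ is not attained.

2) If $\epsilon\ge0$ and $E_0<\delta_0$, then no core update increases $E$, and
$$p(Y(W^{(l)}))\le C\sqrt{E_l-E_{l+1}}+C\epsilon|W^{(l)}|^{N-1}. \tag{5}$$
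In each core update from $W^{(l)}$ to $W^{(l+1)}$, the multipliers $\rho_\nu=W_\nu^{\rm new}/W_\nu$ lie in $[1/2,2]$ and satisfy
$$\sum_\nu\|Y^\nu\|\,|\rho_\nu-1|\le C\sqrt{E_l-E_{l+1}}. \tag{6}$$

*Proof:* We first choose the data. By (2),
$$\partial_y^2d(x,y)=\frac{\kappa(y)}{y}(x/y)^\alpha-\kappa'(y)g(x/y), \tag{7}$$
which equals $\kappa(y)/y>0$ at $x=y$. Let $\mathcal K\subset\mathcal U$ be a small closed box of positive tensors centered at $Y^*$. For $X\in\mathcal K$, the Hessian of $D(X,\cdot)$ on $\mathcal K$ is then at least $2c_0I$ for some $c_0>0$.

Put $R=\nabla p(Y^*)$. For small $\tau>0$, define $X^\tau$ by
$$g(X^\tau_i/Y_i^*)=-\tau R_i/\kappa(Y_i^*).$$
Then $\nabla_YD(X^\tau,Y^*)=\tau R$, and $X^\tau\to Y^*$ as $\tau\to0$. Since $p\ge0$ on $\overline{\mathcal M}\cap\mathcal K$, Taylor's theorem gives $\langle R,Y-Y^*\rangle\ge-C_1\|Y-Y^*\|_2^2$ on this set. Hence, on the same set,
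$$D(X^\tau,Y)-D(X^\tau,Y^*)\ge(c_0-\tau C_1)\|Y-Y^*\|_2^2 .$$
The function $d(x,y)$ increases as $y$ moves away from $x$. So, uniformly for $X$ near $Y^*$, the error $D(X,\cdot)$ is bounded below by a positive constant outside $\mathcal K$. On the other hand, $D(X^\tau,Y^*)\to0$.

We can therefore fix $\tau$ so that $X^\tau$ lies in the interior of $\mathcal K$ and $Y^*$ is the unique minimizer of $D(X^\tau,\cdot)$ on $\overline{\mathcal M}$. By compactness, for every neighborhood $\mathcal V\subset\mathcal K$ of $Y^*$ there are an open neighborhood $\mathcal X\subset\mathcal K$ of $X^\tau$ and $\delta_0>0$ such that $X\in\mathcal X$ and $E(W)<\delta_0$ imply $Y(W)\in\mathcal V$.

We next prove 1). Choose $\mathcal V$ and $\mathcal X$ so small that
$$Y'\in\mathcal K,\qquad\|\nabla_YD(X,Y')-\tau R\|_\infty\le\tau/(2C_0^2)$$
whenever $X\in\mathcal X$, $Y\in\mathcal V$ and $\|Y'-Y\|\le C_0p(Y)$. For $Y=Y(W)\in\mathcal V$ and such $Y'$, (E3) gives
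$$\langle\nabla_YD(X,Y'),U_k\rangle\ge\tau p(Y)/(2C_0). \tag{8}$$
Integrate (8) with $k=1$ along the segment from $Y-U_1$ to $Y$. Since $D(X,Y-U_1)\ge D^*$ by (E1), we obtain 1).

We finally prove 2). Put $\Gamma_\nu=\langle\nabla_YD(X,Y),Y^\nu\rangle$. By (8) with $k=2$ and (E2),
$$\sum_\nu|\Gamma_\nu|\ge c\,p(Y), \tag{9}$$
where the sum is over the entries of all cores.

Consider one core update from a point with $E<\delta_0$. We have $\Gamma_\nu=-m_\nu g(\mu_\nu)$. Put $\Delta=\sum_\nu m_\nu(\rho_\nu-1)^2$, summed over this core. In the next estimates, $o(1)$ refers to the size of $\mathcal K$, which we choose small enough before choosing $\tau$.

All ratios $X_i/Y_i$ are $1+o(1)$, and so is $\mu_\nu$. The multiplier $\rho_\nu$ lies between $1$ and $\mu_\nu$. Thus $\rho_\nu\in[1/2,2]$ and
$$\sum_\nu\Gamma_\nu(\rho_\nu-1)\le-(1-o(1))\Delta .$$
Moreover, $Y^{\rm new}-Y=\sum_\nu(\rho_\nu-1)Y^\nu$. The Cauchy–Schwarz inequality gives
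$$\sum_i\frac{\kappa(Y_i)}{Y_i}(Y_i^{\rm new}-Y_i)^2\le\sum_i\kappa(Y_i)\sum_\nu Y_i^\nu(\rho_\nu-1)^2=\Delta .$$
By (7) and Taylor's theorem, the update decreases $D$ by at least $(1/2-o(1))\Delta\ge\Delta/4$. By induction, all intermediate iterates satisfy $E<\delta_0$, and $\Delta\le4(E_l-E_{l+1})$. Since $m_\nu$ is comparable to $\|Y^\nu\|$ and $\sum_\nu m_\nu\le C$, the Cauchy–Schwarz inequality gives (6).

If $\rho_\nu=\mu_\nu^\eta$, then $|\Gamma_\nu|\le Cm_\nu|\rho_\nu-1|$. Otherwise the lower bound in (3) is active, so $W_\nu\le2\epsilon$ and $|\Gamma_\nu|\le C\epsilon|W^{(l)}|^{N-1}$. Thus, at the moment when a core is updated, the sum of its $|\Gamma_\nu|$ is at most the right-hand side of (5).

It remains to transfer this bound to $W^{(l)}$. Let $J(i,s)=\prod_eW_e(i_e,s_e)$ for $i\in\Omega$ and $s\in S$. Both $Y$ and $Y^\nu$ are linear in $J$. So $\Gamma_\nu$ is a Lipschitz function of $J$ on the compact convex set where $J\ge0$ and $Y\in\mathcal K$. A core update changes $J$, in $\ell_1$ norm, by exactly the left-hand side of (6). Hence $\sum_\nu|\Gamma_\nu|$ at $W^{(l)}$ is also at most the right-hand side of (5), with a larger $C$. Now (9) gives (5). ■

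## V. Unboundedness on Cyclic Networks

Throughout this section, the network is cyclic and $n_e\ge r_e$ for all $e$.

The mechanism is easiest to see on a ring with binary bonds. Suppose that $N-1$ cores favor equal values of their two bonds, and the last core favors unequal values. No configuration satisfies all cores. If we multiply the unfavored entries by $t$ and divide $Y$ by $t$, the tensor has a limit as $t\to0$, while the cores diverge. We generalize this construction and show that it yields an escape point.

Let $L$ be the space of functions on $S$ of the form $f(s)=\sum_ef_e(s_e)$.

*Lemma 3:* There is a nonzero function $\phi\ge0$ in $L$ whose zero set $F$ has the following properties.

1) For every core $e$ and every $\sigma\in S_e$, some $s\in F$ has $s_e=\sigma$.

2) Every $f\in L$ that vanishes on $F$ is a multiple of $\phi$.

*Proof:* Join two bonds if they belong to a common core. By [19], a network is acyclic if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in some $V_e$. For each bond, fix a map from $S_v$ onto $\{0,1\}$, and call its value the bit of the bond.

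Suppose first that $v_1,\dots,v_k$ is a chordless cycle with $k\ge4$. Call the edge $v_kv_1$ violated if its bits are equal, and any other edge violated if its bits differ. The number of violated edges is odd, and every odd set of edges can occur. Let $\phi$ be this number minus one. Then $\phi\in L$, $\phi\ge0$ and $\phi\ne0$. Each $V_e$ meets the cycle in a subset of one edge, and any bits on one edge extend to an assignment with exactly one violation. So 1) holds.

Suppose next that $K$ is a minimal clique contained in no $V_e$. Then $|K|\ge3$, and every proper subset of $K$ lies in some $V_e$. Let $\phi$ be the indicator that the bits on $K$ form one of the strings $00\cdots0$ and $1110\cdots0$. These strings have opposite parities, so the Walsh expansion of $\phi$ has no term involving all of $K$. Hence $\phi\in L$. Each $V_e$ misses a bond of $K$. The two strings differ in three places, so the bit of that bond can always be chosen to avoid both. So 1) holds again.

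Now replace $\phi$ by a nonzero nonnegative element of $L$ whose zero set contains the previous one and is maximal under inclusion. Property 1) is preserved. Let $f\in L$ be nonzero and vanish on $F$. We may assume that $f$ is positive somewhere. Put $t=\min_{f(s)>0}\phi(s)/f(s)>0$. Then $\phi-tf$ is nonnegative and has a zero set larger than $F$. By maximality, it vanishes identically. ■

Put $G=S\setminus F$, and normalize $\phi$ so that $\min_G\phi=1$. Define
$$\gamma=\min\Big\{\max_{e,\sigma}\big(-\phi_e(\sigma)\big)\;:\;\sum_e\phi_e(s_e)=\phi(s)\text{ for all }s\Big\}. \tag{10}$$
This linear program is bounded below by zero because $F\ne\emptyset$, so its minimum is attained. If $\gamma=0$, there is a decomposition with all $\phi_e\ge0$. Lemma 3.1) then forces all $\phi_e$ to vanish, which is impossible. Hence $\gamma>0$.

We next describe $\overline{\mathcal M}$. Let $Q$ be the set of functions $q(s)=\prod_e\psi_e(s_e)$ with $\psi_e\ge0$. Let $\mathcal P$ be the set of tuples $P=(P_e)$ of column-stochastic $n_e\times r_e$ matrices. Put
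$$\Phi(q,P)_i=\sum_sq(s)\prod_eP_e(i_e,s_e).$$
Given $W$, let $\psi_e$ be the column sums of $W_e$, and write $W_e(j,\sigma)=P_e(j,\sigma)\psi_e(\sigma)$. Then $Y(W)=\Phi(q,P)$. Since $\|\Phi(q,P)\|=\|q\|$ and $\mathcal P$ is compact,
$$\overline{\mathcal M}=\Phi(\overline Q\times\mathcal P).$$

The set $Q_F=\{e^f1_F:f\in L\}$ is a smooth manifold. It lies in $\overline Q$, because $e^{f-\lambda\phi}\to e^f1_F$ as $\lambda\to\infty$. The functions $e^f$ are dense in $Q$, and their logarithms restricted to $F$ form a linear space. Consequently,
$$q\in\overline Q\ \text{ and }\ q>0\text{ on }F\quad\Longrightarrow\quad q1_F\in Q_F. \tag{11}$$

Identify $S_e$ with a subset of $\{1,\dots,n_e\}$, and let $I=(I_e)\in\mathcal P$ consist of the inclusion matrices. Each $s\in S$ is then identified with the index $(s_1,\dots,s_N)$. We call these indices *consistent*. Since every bond belongs to at least two cores,
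$$\text{distinct consistent indices differ in at least two positions.} \tag{12}$$

A *relabeling* is a tuple of permutations of the sets $S_e$ that maps the set of consistent indices onto itself. It acts on $W$ and on $(q,P)$ by permuting columns and configurations. It preserves $Y(W)$, $|W|$, $Q$, $\overline Q$ and $\Phi$.

*Lemma 4:* Let $q^*\in Q_F$ and $Y_0=\Phi(q^*,I)$. For every neighborhood $\mathcal N$ of $(q^*,I)$ in $\overline Q\times\mathcal P$, there is a neighborhood $\mathcal U$ of $Y_0$ such that every pair with $\Phi(q,P)\in\mathcal U$ has a relabeling in $\mathcal N$.

*Proof:* By compactness, it suffices to show that every solution of $\Phi(q,P)=Y_0$ is a relabeling of $(q^*,I)$.

By Lemma 3.1) and (12), the mode-$e$ unfolding of $Y_0$ has exactly $r_e$ nonzero rows, and their supports are disjoint. This unfolding equals $P_eH$ for a nonnegative matrix $H$ with $r_e$ rows. Each of the $r_e$ rank-one terms of this product can meet only one row, so each meets a different row. Thus column $\sigma$ of $P_e$ is the unit vector at $\pi_e(\sigma)$, for some permutation $\pi_e$ of $S_e$. Write $\pi=(\pi_e)$. Then $\pi^{-1}(s)$ is consistent for every $s\in F$. We show that this holds for every $s\in S$.

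Let a bond $v$ belong to cores $e$ and $e'$, and encode its values by distinct real numbers. Let $A(\sigma)$ and $B(\sigma')$ be the values of $v$ in $\pi_e^{-1}(\sigma)$ and $\pi_{e'}^{-1}(\sigma')$. The function
$$f(s)=A(s_e)-B(s_{e'})$$
belongs to $L$ and vanishes on $F$. By Lemma 3.2), it does not take both signs.

Given $s\in S$, choose $s',s''\in F$ with $s'_e=s_e$ and $s''_{e'}=s_{e'}$. Both $s''_e$ and $s'_{e'}$ agree with $s$ on $V_e\cap V_{e'}$, so they extend to a common $\tilde s\in S$. Since $f(s')=f(s'')=0$,
$$f(\tilde s)=A(s''_e)-B(s'_{e'})=B(s_{e'})-A(s_e)=-f(s).$$
Therefore $f=0$. It follows that $\pi^{-1}$ maps the finite set of consistent indices injectively into itself. So $\pi$ is a relabeling, and $q=q^*\circ\pi$. ■

*Lemma 5:* There is an escape point. Its neighborhood $\mathcal U$ and function $p$ can be chosen so that every $(q,P)\in\overline Q\times\mathcal P$ with $\Phi(q,P)\in\mathcal U$ satisfies, after relabeling,
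$$c\le q\le C\ \text{ on }F,\qquad \frac u2\le p(\Phi(q,P))\le2u,\qquad\text{where }u=\sum_{s\in G}q(s). \tag{13}$$

*Proof:* Consider $\Phi$ on the manifold $Q_F\times\prod_e\mathbb R^{n_e\times r_e}$, allowing arbitrary real matrices. Choose $q^*\in Q_F$ so that the rank of $d\Phi$ at $(q^*,I)$ is maximal among the points $(q,I)$.

If $P$ is near $I$, then $P_e=A_eI_e$ with $A_e$ invertible. For all $P'$,
$$\Phi\big(q,(A_eP'_e)_e\big)=(A_1\otimes\dots\otimes A_N)\,\Phi(q,P').$$
So the rank at $(q,P)$ equals the rank at $(q,I)$. By maximality and lower semicontinuity, the rank is constant near $(q^*,I)$. By the constant rank theorem, $\Phi$ maps a neighborhood of $(q^*,I)$ onto a submanifold $\mathcal B$. Its tangent space at $Y_0=\Phi(q^*,I)$ is the image of $d\Phi$.

A variation of $q$ in $Q_F$ changes $Y_0$ only on $F$. A variation of $P_e$ changes $Y_0$ only at indices that differ from an element of $F$ in at most the position $e$. By (12), all tangent vectors therefore vanish on $G$. Thus $1_G$ is normal to $\mathcal B$ at $Y_0$. Hence there is a smooth function $p$ near $Y_0$ that vanishes on $\mathcal B$ and has $\nabla p(Y_0)=1_G$.

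Fix a ball about $Y_0$ on which $\|\nabla p-1_G\|_\infty\le1/4$. Using (11), choose a neighborhood $\mathcal N$ of $(q^*,I)$ in $\overline Q\times\mathcal P$ on which

- $c\le q\le C$ on $F$;
- $\prod_eP_e(s_e,s_e)\ge3/4$ for all $s\in S$;
- $\Phi(q,P)$ and $\Phi(q1_F,P)$ lie in the ball, and $\Phi(q1_F,P)\in\mathcal B$.

Let $\mathcal U$ be an open neighborhood given by Lemma 4, contained in the ball.

Let $(q,P)\in\mathcal N$, and let $w\ge0$ be supported on $G$. Then $\|\Phi(w,P)\|=\|w\|$ and $\langle1_G,\Phi(w,P)\rangle\ge\frac34\|w\|$. So at every point $Y'$ of the ball,
$$\tfrac12\|w\|\le\langle\nabla p(Y'),\Phi(w,P)\rangle\le2\|w\|. \tag{14}$$
Integrating (14) with $w=q1_G$ from $\Phi(q1_F,P)$ to $\Phi(q,P)$ proves (13).

Choose a strictly positive $P^*\in\mathcal P$ so close to $I$ that $(q^*,P^*)\in\mathcal N$ and $Y^*=\Phi(q^*,P^*)\in\mathcal U$. Then $Y^*$ is positive, $Y^*\in\overline{\mathcal M}$, and $p(Y^*)=0$.

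Let $Y(W)\in\mathcal U$, and relabel so that $(q,P)\in\mathcal N$. Since $q>0$ on $F$, Lemma 3.1) shows that all $\psi_e$ are positive. Hence $u>0$ and $p(Y(W))>0$. Put
$$U_1=\Phi(q1_G,P),\qquad U_2=\Phi(\phi q,P).$$
Condition (E1) follows from (11). Condition (E2) holds with $\theta_{(e,j,\sigma)}=\phi_e(\sigma)$ for a fixed decomposition of $\phi$. Condition (E3) follows from (13) and (14), because $1\le\phi\le C$ on $G$. ■

We can now state the main result.

*Theorem 2:* Let the network be cyclic, let $n_e\ge r_e$ for all $e$, and let $\gamma>0$ be given by (10). For each rule in Table I, there are a nonempty open set $\mathcal X$ of positive tensors and $\delta_0>0$ such that the following hold for every $X\in\mathcal X$.

1) There is no best nonnegative approximation. Moreover,
$$\inf\{|W|:W\ge0,\ E(W)\le\delta\}=\Theta(\delta^{-\gamma})\qquad(\delta\to0).$$

2) Let $\epsilon=0$ and $E_0<\delta_0$. Then $|\tilde W^{(l)}|\to\infty$ for any nonnegative cores with $Y(\tilde W^{(l)})=Y(W^{(l)})$. In addition, $\limsup_{l\to\infty}lE_l>0$.

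3) Let $\epsilon>0$ and $E_0<\delta_0$. Then
$$\liminf_{l\to\infty}|W^{(l)}|\ge c\,\epsilon^{-\gamma/(1+(N-1)\gamma)}.$$

*Proof:* Apply Lemma 2 to the escape point of Lemma 5. We first show that
$$|W|\ge c\,p(Y(W))^{-\gamma}\qquad\text{whenever }Y(W)\in\mathcal U. \tag{15}$$
Relabel $W$ so that (13) holds. As noted above, all $\psi_e$ are positive, so $\ln q\in L$. This function is bounded on $F$. A fixed linear right inverse of restriction to $F$ gives $f=\sum_ef_e$ with $|f_e|\le C$ and $f=\ln q$ on $F$. By Lemma 3.2),
$$\ln q=f-\lambda\phi$$
for some real $\lambda$. Evaluating at a point with $\phi=1$ gives $u\ge ce^{-\lambda}$.

If $\lambda\le0$, then $u\ge c$, and (15) holds because $q\ge c$ on $F$ forces $|W|\ge c$. If $\lambda>0$, the functions $(f_e-\ln\psi_e)/\lambda$ form a decomposition of $\phi$. By (10), some $\ln\psi_e(\sigma)$ is at least $\gamma\lambda-C$. Hence $|W|\ge ce^{\gamma\lambda}\ge cu^{-\gamma}$, and (13) gives (15).

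1) Nonexistence and the lower bound follow from Lemma 2.1) and (15).

For the upper bound, let $Y^\circ\in\mathcal K$ be a limit point of the tensors of a minimizing sequence. Then $D(X,Y^\circ)=D^*$, and $p(Y^\circ)=0$ by Lemma 2.1). By (13) and (11), $Y^\circ=\Phi(e^f1_F,P^\circ)$ for some $f=\sum_ef_e\in L$ and $P^\circ\in\mathcal P$. Take an optimal decomposition in (10), and put
$$W_e(j,\sigma)=P_e^\circ(j,\sigma)\exp\big(f_e(\sigma)-\lambda\phi_e(\sigma)\big).$$
As $\lambda\to\infty$, we have $|W|\le Ce^{\gamma\lambda}$ and $Y(W)=Y^\circ+O(e^{-\lambda})$. Hence $E(W)=O(e^{-\lambda})$, which gives the upper bound.

2) The sequence $E_l$ is nonincreasing and positive. So (5) gives $p(Y(W^{(l)}))\to0$, and (15) proves the first claim.

For the second claim, note that an update of core $e$ multiplies $\psi_e(\sigma)$ by
$$\sum_jP_e(j,\sigma)\rho_{(e,j,\sigma)}\in[1/2,2].$$
By (13) and Lemma 3.1),
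$$\|Y^{(e,j,\sigma)}\|=P_e(j,\sigma)\sum_{s:\,s_e=\sigma}q(s)\ge cP_e(j,\sigma).$$
So, by (6), one iteration changes each $\ln q(s)$ by at most $C\sqrt{E_l-E_{l+1}}$. Also, $\min_sq(s)\le u\le CE_l$ at $W^{(l)}$. Therefore
$$\ln(1/E_l)\le C'+C\sum_{k<l}\sqrt{E_k-E_{k+1}}, \tag{16}$$
where $C'$ depends on the start.

Suppose that $lE_l\to0$. By the Cauchy–Schwarz inequality, the terms with $2^j\le k<2^{j+1}$ add up to at most $(2^jE_{2^j})^{1/2}$, which tends to zero. For $l=2^m$, the right-hand side of (16) is thus $o(m)$. Its left-hand side is at least $m\ln2$ for large $m$, a contradiction.

3) Let $K=\liminf_l|W^{(l)}|$. This number is positive by (15) and finite by Lemma 1. Passing to the limit in (5) and (15) along a subsequence gives $cK^{-1/\gamma}\le C\epsilon K^{N-1}$. This is the claim. ■

The positive starts with $E_0<\delta_0$ form a nonempty open set. Theorems 1 and 2 therefore give the dichotomy announced in Section I.

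*Corollary 1:* Fix a network with $n_e\ge r_e$ for all $e$, and a rule in Table I, with $\beta\ge-1$ for the $\beta$-divergence. The following are equivalent.

1) The network is acyclic.

2) Every positive tensor has a best nonnegative approximation.

3) Almost every positive tensor has a best nonnegative approximation.

4) For almost every positive tensor and almost every positive start, the unmodified iterates are bounded after rescaling.

## VI. Unboundedness of NMF with a Missing Entry

The network of NMF is acyclic, but Theorem 1 needs complete data. In this section, we write $Y=WH$, where $W$ is $n_1\times r$ and $H$ is $r\times n_2$.

*Theorem 3:* Let $r\ge2$ and $n_1,n_2>r$. Suppose that entry $(1,1)$ is missing. Suppose also that all other entries of the first row and column, and all entries with $2\le i,j\le r+1$, are observed. For each rule in Table I, there are a nonempty open set of positive data and $\delta_0>0$ for which the following hold.

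1) The infimum $D^*$ is not attained, and $(WH)_{11}\ge c/E(W,H)$ whenever $E(W,H)<\delta_0$.

2) If $\epsilon=0$ and $E_0<\delta_0$, then $(W^{(l)}H^{(l)})_{11}\to\infty$.

3) If $\epsilon>0$ and $E_0<\delta_0$, then the lower limit of the largest entry of $(W^{(l)},H^{(l)})$ is at least $c\,\epsilon^{-1/3}$.

*Proof:* Write the leading $(r+1)\times(r+1)$ submatrix of $Y$ as
$$\begin{pmatrix}z&a^T\\ b&A\end{pmatrix},$$
where only $z$ is unobserved. If $Y=WH$, this matrix is singular, so
$$z\det A=a^T\operatorname{adj}(A)\,b. \tag{17}$$

Take a product of positive matrices with inner dimension $r-1$ whose block $A$ has rank $r-1$. Then $\operatorname{adj}(A)\ne0$. Let $w$ and $h$ be nonnegative vectors with first entry zero, and let $e_1$ denote the first unit vector. Add the matrix
$$(e_1+tw)(e_1/t+h)^T$$
to the product, and let $t\to0$. On $\Omega$, the sum converges to a positive point $Y^*\in\overline{\mathcal M}$. The block $A$ is unchanged in the limit, while $w$ and $h$ are added to the first column and row. We choose $w$ and $h$ so that $a^T\operatorname{adj}(A)b\ne0$ at $Y^*$.

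Near $Y^*$, define
$$p=\frac{\det A}{a^T\operatorname{adj}(A)\,b}.$$
Then $p(Y^*)=0$. By (17), $p=1/z>0$ at every nearby point of $\mathcal M$.

For such a point, choose $k$ with $W_{1k}H_{k1}\ge z/r$. For $(i,j)\in\Omega$, put $U_{ij}=W_{ik}H_{kj}$ if $i,j\ne1$, and $U_{ij}=0$ otherwise. For $i,j\ne1$,
$$W_{ik}H_{kj}=\frac{(W_{ik}H_{k1})(W_{1k}H_{kj})}{W_{1k}H_{k1}}\le\frac{r\,Y_{i1}Y_{1j}}{z}.$$
The entries $Y_{i1}$ and $Y_{1j}$ are observed, and hence bounded. So $\|U\|\le Cp$.

Now multiply $W_{ik}$ by $t$ for all $i\ne1$, and divide $H_{k1}$ by $t$. The observed entries become $Y-(1-t)U$, and the missing entry becomes $z+(1/t-1)W_{1k}H_{k1}$. Letting $t\to0$ proves (E1) for $U_1=U$. Differentiating at $t=1$ proves (E2) for $U_2=U$. Differentiating the identity $p=1/z$ along the same path gives
$$\langle\nabla p(Y),U\rangle=W_{1k}H_{k1}/z^2\ge p/r.$$
Since $\|U\|\le Cp$, we get $\langle\nabla p(Y^*),U\rangle\ge p/(2r)$ on a sufficiently small neighborhood. Thus $Y^*$ is an escape point.

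Claims 1) and 2) now follow from Lemma 2 and $p=1/z$. If $K$ is the largest entry of the factors, then $p\ge1/(rK^2)$. Together with (5), this gives 3), as in the proof of Theorem 2. ■

## VII. Conclusions

We have shown that, for coercive errors and sufficiently large physical dimensions, the lower bound in the modified multiplicative updates can be replaced by rescaling exactly when the network is acyclic. On cyclic networks of such dimensions, and in NMF with one missing entry, the optimization problem has no solution on an open set of positive data. For these data and nearly optimal starts, the unmodified iterates diverge, and any bound on the modified iterates must grow as a power of $1/\epsilon$.

Our results do not cover cyclic networks with $n_e<r_e$ for some core. They also do not decide which acyclic networks have bounded unmodified iterates without any rescaling. Both questions require further study.
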